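# CHARACTERIZATIONS OF NEAREST AND FARTHEST NEIGHBOR ALGORITHMS AMONG CONTINUOUS RECURSIONS WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Van Ness [*Pattern Recognition* **31**, 1573–1578 (1998)] proved that a monotone admissible Lance and Williams algorithm must be nearest neighbor or farthest neighbor. Here the Lance and Williams formula is replaced by any continuous recursion which stores $m$ numbers for each pair of clusters and keeps remote clusters far apart. On Euclidean, metric or arbitrary data, invariance of the possible merge sequences under just two transformations, $t+1$ and $\sqrt t$, is shown to imply monotone admissibility. For $m=1$ the admissible algorithms are determined. They reduce to nearest and farthest neighbor if the formula varies continuously with the relative cluster sizes. For every $m$ they are determined under the assumption that the distance between two clusters depends only on the distances from one to the other. They then act by an order statistic, which is among the $m$ smallest or $m$ largest of these distances whenever there are more than $3m$. Without this assumption, a nearly extreme distance is still chosen on some data. The single transformations which suffice within the Lance and Williams family are also identified.

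Clustering admissibility  Monotone admissibility  Nearest-neighbor clustering  Farthest-neighbor clustering  Recursive algorithms  Order statistics

## 1. MONOTONE ADMISSIBLE RECURSIVE ALGORITHMS

Fisher and Van Ness [1] called a clustering algorithm monotone admissible when increasing transformations of the distances do not affect its output. The nearest-neighbor and farthest-neighbor algorithms have this property [2]. Chen and Van Ness [3, Theorem 10 and Corollary 11] proved that no other algorithm of the Lance and Williams family [4] has it. A user who dislikes both algorithms might respond by asking for invariance under fewer transformations, or by allowing a richer recursion. The present paper examines both responses.

A *data set* is a finite set with a symmetric distance $d(p,q)>0$ for $p\ne q$. An agglomerative algorithm starts from singletons and repeatedly merges a closest pair of clusters. A *run* is any complete sequence of merges that can result, ties being broken in any way. The distances at which the merges occur are its *heights*. The *cross distances* of clusters $A$ and $B$ are the numbers $d(p,q)$ with $p\in A$, $q\in B$. Two data sets are *joined at distance $M$* by setting all cross distances between them equal to $M$.

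**Definition 1.** An agglomerative algorithm is *recursive with $m$ registers* if it keeps, for each unordered pair of clusters, a vector $S(A,B)\in\mathbb R^m$ whose first coordinate is their distance, and the following conditions hold.

(a) $S(\{p\},\{q\})$ is a continuous function of $d(p,q)$, with first coordinate $d(p,q)$.

(b) When $A$ and $B$ are merged, the vectors of the unaffected pairs are kept, and
$$S(A\cup B,C)=F_{abc}\big(S(A,C),S(B,C),S(A,B)\big),\tag{1}$$
where $a,b,c$ are the sizes of $A,B,C$. Each $F_{abc}$ is continuous on a closed set containing all arguments that occur, and $F_{abc}(x,y,z)=F_{bac}(y,x,z)$.

(c) When two fixed data sets are joined at distance $M$, the distances assigned between clusters of the first and clusters of the second tend to infinity with $M$, uniformly over runs.

The algorithm is a *linkage algorithm* if the distance between two clusters is a function of their matrix of cross distances alone.

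The Lance and Williams algorithms of order $r>0$ considered in reference [3] have one register. With $u=a/(a+b)$, their formula is
$$F^r=\alpha(u)x^r+\alpha(1-u)y^r+\beta(u,1-u)z^r+\gamma|x^r-y^r|.\tag{2}$$
Here $\alpha>0$, $\beta$ is symmetric, $\gamma$ is constant, $\alpha(u)+\gamma\ge0$, and $\alpha(u)+\alpha(1-u)+\beta(u,1-u)\ge0$. Condition (c) follows by induction on the merges from
$$F^r\ge[\alpha(u)+\alpha(1-u)]\min(x,y)^r+\beta(u,1-u)z^r.$$
General one-register formulas are used by Dreveton *et al.* [5], and power means by Fernández and Gómez [6]. Table 1 gives examples.

Table 1. Some recursive algorithms

| Algorithm | New distance | Registers | Linkage |
|---|---|---|---|
| Nearest neighbor | $\min(x,y)$ | 1 | yes |
| Farthest neighbor | $\max(x,y)$ | 1 | yes |
| Lance and Williams | equation (2) | 1 | not in general |
| Ward | $\{[(a+c)x^2+(b+c)y^2-cz^2]/(a+b+c)\}^{1/2}$ | 1 | no |
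| Power mean | $[ux^p+(1-u)y^p]^{1/p}$ | 1 | yes |
| $j$th nearest neighbor | $j$th smallest cross distance (the largest, if fewer exist) | $j$ | yes |
| $j$th farthest neighbor | $j$th largest cross distance (the smallest, if fewer exist) | $j$ | yes |

Throughout, $\mathcal C$ denotes one of three classes: all data sets, the metric ones, or the Euclidean ones (of unrestricted dimension). A *monotone transformation* is a strictly increasing function $g:(0,\infty)\to(0,\infty)$.

**Definition 2.** An algorithm is *$g$-admissible on $\mathcal C$* if $d$ and $g\circ d$ have the same runs for every $d\in\mathcal C$. It is *monotone admissible on $\mathcal C$* if $d$ and $g\circ d$ have the same runs whenever $g$ is a monotone transformation and both data sets belong to $\mathcal C$.

Only the original distances are transformed here, whereas reference [3] allows a transformation at any stage.

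Two families are plainly monotone admissible on every class. A *selection algorithm* has one register, and each $F_{abc}$ is one of $\min(x,y)$, $\max(x,y)$, $x$ and $y$. A *rank algorithm* assigns to clusters of sizes $a$ and $b$ their $k(a,b)$th smallest cross distance, where $1\le k(a,b)=k(b,a)\le ab$. Theorem 10 shows that these families account for all monotone admissible one-register algorithms and recursive linkage algorithms, respectively. It also gives the exact memory required, and shows that two transformations decide admissibility. The theorem of reference [3] is contained in Theorem 13.

Other monotone invariant procedures were studied by Hubert [7]. Gagolewski *et al.* [8] relate linkages built from order statistics to the Lance and Williams formula. In measurement theory, continuous functions commuting with all increasing bijections are known to be lattice polynomials, and the symmetric ones to be order statistics; see Marichal and Mesiar [9]. The connectedness arguments in Lemmas 5–7 come from that theory. Here invariance is assumed only of the runs, for two transformations, and possibly only on Euclidean data.

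Three further ideas are borrowed. The composition of flows in Lemma 3 is the device behind the orbit theorem [10]; for related transitivity results see Giblin and Markovic [11]. Dimension counts like that in Lemma 8 are familiar for continuous summaries of sets [12]. The nested intervals in Theorem 14 are modeled on lower bounds for selection with limited storage [13, 14].

## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR RECURSIVE ALGORITHMS

Two properties of recursive algorithms follow from equation (1) by induction on the merges.

(P1) The distances $d$ for which a given merge sequence is a run form a relatively closed subset of the positive orthant. On this subset all registers are continuous in $d$.

(P2) Let $A$ and $B$ be clusters at some stage of a run. The merges made inside them, followed by the merge of $A$ with $B$, form a run of the data set $A\cup B$. The vector $S(A,B)$ is the same in both runs.

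By Schoenberg [15], $d$ is Euclidean if and only if $\sum_{p,q}v_pv_qd(p,q)^2\le0$ whenever $\sum v_p=0$, and in that case $\sqrt d$ is also Euclidean. Since $(d+1)^2=d^2+2d+1$, so is $d+1$. Thus $t+1$ and $\sqrt t$ preserve each of the three classes.

Call $d$ *strict* if it is realized by affinely independent points, that is, if Schoenberg's inequality is strict for $v\ne0$. The strict data sets form an open set which is convex in the squared distances. Three constructions will be needed.

(E1) For each $n$ there is $\rho_n>1$ such that a data set on $n$ points is strict if the ratio of its largest to its smallest distance is below $\rho_n$. Such data will be called *flat*. This follows from openness at the regular simplex and scaling.

(E2) Replace the points of a strict data set by *blocks* with all inner distances $\varepsilon$, keeping the distances between blocks. The result is strict for small $\varepsilon$. Indeed, its squared distances are $\varepsilon^2$ plus those obtained by repeating the points of $\sqrt{d^2-\varepsilon^2}$, which is Euclidean by openness. For two points at distance $x$, every $\varepsilon<x$ will do.

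(E3) Two strict data sets joined at a large distance are Euclidean. To see this, place them on their circumscribed spheres in orthogonal subspaces, and separate the centers in a further orthogonal direction.

In the lemmas below, the algorithm is recursive with $m$ registers.

**Lemma 3.** If the algorithm is $g$-admissible on $\mathcal C$ for $g(t)=t+1$ and $g(t)=\sqrt t$, then it is monotone admissible on $\mathcal C$.

*Proof.* Write $d\sim d'$ if the two data sets have the same runs. The first step is to show that, for real $\theta$,
$$d\sim d+\theta\quad\text{whenever both are flat.}\tag{3}$$
For large integers $N$, put
$$d_N=\sqrt{(d+N)^2+\lfloor2N\theta\rfloor}-N.$$
Then $d_N\to d+\theta$. For large $N$ the data sets $d_N$, $(d+N)^2$ and $(d_N+N)^2$ are flat, and the last two differ by an integer. Hence
$$d\sim d+N\sim(d+N)^2\sim(d_N+N)^2\sim d_N+N\sim d_N.$$
By (P1), every run of $d$ is a run of $d+\theta$. Exchanging their roles proves equation (3).

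Now let $d$ be flat, with distinct values $s_1<\dots<s_l$. Define
$$\psi_j(t)=\big(t^{2^{-j}}+\theta_j\big)^{2^j},\qquad \Psi=\psi_0\circ\dots\circ\psi_{l-1}.$$
Flatness is an open condition preserved by square roots. Therefore equation (3) gives $\Psi\circ d\sim d$ for all small $\theta_0,\dots,\theta_{l-1}$.

At the origin, the Jacobian matrix of $(\theta_j)\mapsto(\Psi(s_i))$ has entries $2^js_i^{1-2^{-j}}$. It is nonsingular, because by Rolle's theorem a nontrivial combination of $l$ distinct real powers has at most $l-1$ positive zeros. By the inverse function theorem, every data set close to $d$ and ordered like $d$ has the same runs as $d$. The flat data sets with a given ordering form a convex set, so they all have the same runs.

Finally, let $d,d'\in\mathcal C$ be ordered alike. Repeated square roots make both flat without changing their runs. Thus $d\sim d'$. □

**Lemma 4.** Let $\sigma$ be a run of a strict data set $d$ whose last height, $H$, is its greatest height.

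(i) If the algorithm is monotone admissible on Euclidean data, then $H$ is a value of $d$.

(ii) If it is $g$-admissible on Euclidean data, then the last height of $\sigma$ on $g\circ d$ is $g(H)$.

(iii) If it has the same runs on Euclidean data as a rank algorithm, then the rank algorithm also gives $\sigma$ the last height $H$.

*Proof.* Join $d$ at a large distance $M$ to two new points $p,q$ whose mutual distance is $w$. The resulting data set $d_w$ is Euclidean by (E3). For $w=H$, condition (c) allows all merges of $\sigma$ except the last to be made first. At that stage, both the last merge of $\sigma$ and the merge of $p$ with $q$ are allowed.

In case (ii), both continuations must also be allowed on $g\circ d_H$. In case (iii), both must be allowed by the rank algorithm. Two merges allowed at the same stage have equal heights, which proves (ii) and (iii).

For (i), suppose that $H$ is not a value of $d$. Take $w$ slightly greater than $H$, and use the same large $M$ for both $d_w$ and $d_H$. These data sets are ordered alike, but on $d_w$ the merge of $p$ with $q$ is not allowed at that stage. This is a contradiction. □

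Consider two blocks $A$ and $B$ with inner distance $\varepsilon$. Let $U$ be the set of matrices $X$ of cross distances whose entries exceed $\varepsilon$ and which make the data set strict. It is open and connected, and it contains the constant matrices with value above $\varepsilon$. A *plan* is any sequence of merges inside the blocks which builds $A$ and $B$.

**Lemma 5.** Suppose that the algorithm is monotone admissible on Euclidean data, and let $X\in U$. Every plan $\sigma$, followed by the merge of $A$ with $B$, is a run. Its last height, $L_\sigma(X)$, is an entry of $X$, and its other heights equal $\varepsilon$.

*Proof.* Use induction on the number of points, the case of two being trivial. Until the plan is complete there are at least three clusters, so the union of any two is a smaller data set. Apply (P2) to that union.

If the two clusters lie in different blocks, their distance is an entry of $X$ by induction, and so exceeds $\varepsilon$. If they lie in the same block, their distance is $\varepsilon$. This follows by applying the induction hypothesis with constant cross distance $x$, letting $x\downarrow\varepsilon$, and using (P1). Thus every step of the plan is allowed and has height $\varepsilon$.

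By Lemma 4(i), either $L_\sigma(X)\le\varepsilon$ or $L_\sigma(X)$ is an entry of $X$. These alternatives define disjoint relatively closed subsets of $U$. The second holds for large constant matrices by condition (c). Since $U$ is connected, it holds everywhere. □

**Lemma 6.** Suppose that $m=1$ and that the algorithm is monotone admissible on Euclidean data. Then each $F_{abc}$ equals one of $\min(x,y)$, $\max(x,y)$, $x$ and $y$ throughout the region $|x-y|<z\le\min(x,y)$.

*Proof.* Let $0<z<x<y<x+z$. Take blocks $A,B,C$ of sizes $a,b,c$, with small inner distance. Put distance $z$ between $A$ and $B$, distance $x$ between $A$ and $C$, and distance $y$ between $B$ and $C$. This data set is strict by (E2).

By (P2) and Lemma 5, the blocks can be built first without changing the distances between them. Then $A$ and $B$ merge at height $z$, and the last height is $F=F_{abc}(x,y,z)$. Lemma 4(i) gives
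$$F\le z,\qquad F=x,\qquad\text{or}\qquad F=y.$$
These are disjoint closed conditions on a convex set of triples, so one of them holds throughout. Lemma 5, applied to the blocks $A\cup B$ and $C$ with inner distance $z$, gives $F_{abc}(x,x,z)=x$ for $x>z$. By continuity this excludes $F\le z$.

In the same way, $F$ is identically $x$ or identically $y$ for $0<z<y<x<y+z$. Continuity completes the proof. □

For the next lemmas, fix a bound $n$ on the number of points and take $\varepsilon=1$. Choose an open interval $I$ containing 2 so small that all matrices with entries in $I$ belong to $U$, for all pairs of blocks with at most $n$ points in total.

**Lemma 7.** Suppose that the algorithm is a linkage algorithm, monotone admissible on Euclidean data. Then there is a rank function $k$ such that clusters of sizes $a,b$ are assigned their $k(a,b)$th smallest cross distance whenever all their cross distances are sufficiently close to 2.

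*Proof.* Take $n=a+b$ and consider matrices with entries in $I$. The function $L=L_\sigma$ does not depend on the plan. The matrices with distinct entries in a given order form a convex set. By Lemma 5 and continuity, $L$ is the entry in one fixed position on this set.

Let $p,p'$ lie in one block and $q$ in the other, and choose a plan which merges $p$ and $p'$ first. By the symmetry in condition (b), exchanging $d(p,q)$ with $d(p',q)$ changes no register after this merge. Thus $L$ is unchanged by exchanging two entries in a row or in a column. These exchanges generate all permutations of the $ab$ entries. Hence the entry chosen has the same rank for every ordering, and continuity covers ties. The rank is symmetric in $a,b$ because pairs of clusters are unordered. □

An *extension* of a plan $\sigma$ for $(A,B)$ is a plan $\tau$ for blocks $A'\supseteq A$ and $B'\supseteq B$, with at most $n$ points in total, at some stage of which $A$ and $B$ are both clusters, built according to $\sigma$. A plan extends itself, and an extension of an extension is an extension.

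Write the last height of $\tau$ as $L_\tau(X,Y)$, where $Y$ lists the additional cross distances, all in $I$. Call a number $v$ *live* for $(\sigma,X)$ if $v=L_\tau(X,Y)$ for some extension $\tau$ and some $Y$ having no entry equal to $v$. Under the hypothesis of Lemma 5, every live number is an entry of $X$.

**Lemma 8.** Suppose that the algorithm is monotone admissible on Euclidean data, and let $X$ have distinct entries in $I$.

(i) At most $m$ entries of $X$ are live.

(ii) The positions of the live entries depend only on $\sigma$ and the ordering of the entries.

(iii) If $X'$ has entries in $I$, is ordered like $X$, and agrees with $X$ in the live positions, then $L_\tau(X',Y)=L_\tau(X,Y)$ for all $\tau$ and $Y$.

*Proof.* (i) For each live entry choose $\tau$ and $Y$ as in the definition. By Lemma 5 and continuity, $L_\tau(X',Y)$ is the entry of $X'$ in that position for all $X'$ near $X$.

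Consider the stage of $\tau$ at which $A$ and $B$ are both clusters. By (P2), the only vector depending on $X'$ is $S(A,B)$, and it is the vector produced by $\sigma$. Thus, near $X$, this vector determines every entry in a live position. Vary these entries in a small open box and fix the others. The result is a continuous injection of the box into $\mathbb R^m$. By Brouwer's invariance of domain theorem, the box has dimension at most $m$.

(ii) Let $X'$ be ordered like $X$, and let $\tau,Y$ witness a live entry of $X$. An increasing bijection of $I$ takes $X$ to $X'$ and $Y$ to some $Y'$. On the segment from $(X,Y)$ to $(X',Y')$, the entry in question never equals another entry. By continuity, $L_\tau$ remains equal to it.

(iii) On the segment from $X$ to $X'$, the live numbers are constant by (ii). Hence $L_\tau(\cdot,Y)$ takes its values in the finite set consisting of these numbers and the entries of $Y$. Being continuous, it is constant. □

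For a rank function $k$, let $K(a,b)$ be the set of $i\in\{1,\dots,ab\}$ such that
$$0\le k(a',b')-i\le a'b'-ab\quad\text{for some }a'\ge a,\ b'\ge b,\tag{4}$$
and put
$$\mu(k)=\sup_{a,b}|K(a,b)|.\tag{5}$$

**Lemma 9.** A recursive algorithm with the same runs on Euclidean data as the rank algorithm $k$ has at least $\mu(k)$ registers. If $\mu(k)$ is finite, the rank algorithm is recursive with $\mu(k)$ registers.

*Proof.* An algorithm with these runs is monotone admissible on Euclidean data. By Lemmas 5 and 4(iii), each $L_\tau$ is the order statistic prescribed by $k$.

Fix $a,b$, choose sizes $a',b'$ satisfying condition (4) for each $i\in K(a,b)$, and take $n$ large enough for all of them. Let $X$ have distinct entries in $I$. Put $k(a',b')-i$ entries of $Y$ below all entries of $X$, and the others above. Then $L_\tau(X,Y)$ is the $i$th smallest entry of $X$, which is therefore live. Lemma 8(i) gives $|K(a,b)|\le m$.

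Conversely, store the cross distances whose ranks belong to $K(a,b)$. This set contains $k(a,b)$, which is stored first. Unused registers are set to zero. Let $x_{(s)}$ and $y_{(t)}$ be the ordered cross distances of $(A,C)$ and $(B,C)$, with $x_{(0)}=y_{(0)}=0$. The $i$th smallest cross distance of $(A\cup B,C)$ is
$$\min\{\max(x_{(s)},y_{(t)}):s+t=i,\ 0\le s\le ac,\ 0\le t\le bc\}.$$
Suppose that $i\in K(a+b,c)$. Since $0\le i-s\le bc$, condition (4) shows that every positive $s$ occurring here belongs to $K(a,c)$. Likewise every positive $t$ belongs to $K(b,c)$. The update therefore uses stored values only. It is continuous and symmetric, and condition (c) is immediate. □

Lemmas 3–9 yield the main result.

**Theorem 10.** Consider a recursive algorithm with $m$ registers, and let $\mathcal C$ be the class of all, of metric, or of Euclidean data sets.

(i) The algorithm is monotone admissible on $\mathcal C$ if and only if it is $g$-admissible on $\mathcal C$ for $g(t)=t+1$ and $g(t)=\sqrt t$.

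(ii) If $m=1$, these conditions hold if and only if it has the same runs on $\mathcal C$ as a selection algorithm.

(iii) If it is a linkage algorithm, they hold if and only if it has the same runs on $\mathcal C$ as a rank algorithm with $\mu(k)\le m$. Every such rank algorithm is recursive with $m$ registers.

*Proof.* Part (i) follows from Lemma 3 and the fact that both transformations preserve $\mathcal C$. Sufficiency in (ii) and (iii) holds because selections and order statistics commute with monotone transformations.

For necessity, let $d\in\mathcal C$. For small $\eta>0$ the data set $2+\eta d$ is flat, and it is ordered like $d$. On it, the algorithm computes the same distances as the selection algorithm given by Lemma 6, or the rank algorithm given by Lemma 7. Both algorithms are monotone admissible on $\mathcal C$, so they have the same runs on $d$. Lemma 9 supplies the statements about $\mu(k)$. □

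**Corollary 11.** Put $e(a,b)=\min\{k(a,b),\,ab+1-k(a,b)\}$.

(i) If $\mu(k)\le m$, then $e(a,b)\le m$ whenever $ab>3m$.

(ii) The runs of a rank algorithm on $\mathcal C$ can be produced by a recursive algorithm if and only if $e$ is bounded. In particular, those of the algorithm using the lower median cross distance cannot.

(iii) The $j$th nearest-neighbor and $j$th farthest-neighbor algorithms require exactly $j$ registers.

*Proof.* For (i), assume $a\ge b$, so that $a\ge2$, and put $a_1=\lfloor a/2\rfloor$. Using $(a,b)$ as the larger sizes in condition (4) gives
$$|K(a_1,b)|\ge\min\{e(a,b),\,a_1b,\,ab-a_1b+1\}\ge\min\{e(a,b),\,ab/3\}.$$
This proves (i) and, with Lemma 9, necessity in (ii). If $e\le E$ everywhere, then $K(a,b)$ lies among the $E$ lowest and $E$ highest ranks, so $\mu(k)\le2E$. In (iii), $K(a,b)$ consists of the $\min(j,ab)$ lowest or highest ranks. □

On the class of all data sets, no single continuous $g$ can replace the pair in Theorem 10(i). This is clear for the identity. If $g(t)>t$ for some $t$, let $F$ be the median of $x$, $y$ and $g(\min(x,y))$, extended by continuity at zero. This algorithm is recursive and $g$-admissible. On three points with $z<x=t$ and $y>g(t)$, its last height is not an original distance. The argument of Lemma 4(i) then shows that it is not monotone admissible. If $g(t)<t$ for some $t$, use $g(\max(x,y))$ instead.

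## 3. CHARACTERIZATION OF THE NEAREST- AND FARTHEST-NEIGHBOR ALGORITHMS

A selection algorithm may switch between its four formulas as the cluster sizes change. Either of two natural conditions prevents this. The second is satisfied by Ward's method and by the power means.

**Theorem 12.** Suppose that a recursive algorithm with one register is a linkage algorithm, or that for each $0<z\le\min(x,y)$ the value $F_{abc}(x,y,z)$ is given by a continuous function of $(a,b,c)/(a+b+c)$ on the open simplex. Then it is $g$-admissible on $\mathcal C$ for both $t+1$ and $\sqrt t$ if and only if it has the same runs on $\mathcal C$ as the nearest-neighbor or the farthest-neighbor algorithm.

*Proof.* Only necessity needs proof. In the linkage case, Theorem 10 gives a rank function with $\mu(k)=1$. For $b\ge2$, condition (4) shows that $k(a,b)>1$ implies $2\in K(1,2)$, and that $k(a,b)<ab$ implies $1\in K(1,2)$. Since $K(1,2)$ has one element and $k$ is symmetric, either $k(a,b)=1$ for all sizes or $k(a,b)=ab$ for all sizes.

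In the second case, Lemmas 3 and 6 give $F_{abc}(3,4,2)\in\{3,4\}$. The rational points are dense in the simplex, which is connected, so this value does not depend on the sizes. By symmetry, $F_{abc}(4,3,2)$ has the same value. The selection is therefore always the minimum or always the maximum. □

Within the Lance and Williams family one transformation is enough, and it need not be continuous.

**Theorem 13.** Fix $r>0$ and a monotone transformation $g$, and put $G(t)=g(t^{1/r})^r$. Nearest neighbor and farthest neighbor are the only order $r$ Lance and Williams algorithms which are $g$-admissible on $\mathcal C$ if and only if

(i) $G$ is not affine, and

(ii) there is no $\kappa>1$ such that $g(\kappa t)=\kappa g(t)$ for all $t>0$.

*Proof.* If (i) fails, $F^r=(x^r+y^r)/2$ commutes with $g$. If (ii) fails, $F=\kappa\max(x,y)$ does. Both have the form (2), and by Lemma 6 neither has the runs of a monotone admissible algorithm.

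Now assume (i) and (ii), and let the algorithm be $g$-admissible on Euclidean data. It will be shown by induction on $a+b$ that formula (2) is the minimum or the maximum. Consider triples with
$$0<|x-y|<z<\min\{x,y,F(x,y,z)\}.$$
On each side of $x=y$ they form an open cone, which is nonempty, as one sees by taking $z$ small. Use the data set of Lemma 6 with $c=1$. By the induction hypothesis, building the blocks changes no distance between them, either on $d$ or on $g\circ d$. Lemma 4(ii) gives
$$g(F(x,y,z))=F(g(x),g(y),g(z)).\tag{6}$$
In terms of $r$th powers, this reads
$$G(\lambda_1t_1+\lambda_2t_2+\lambda_3t_3)=\lambda_1G(t_1)+\lambda_2G(t_2)+\lambda_3G(t_3)$$
on an open cone. Here $\lambda_3=\beta(u,1-u)$ and, according to the side, $(\lambda_1,\lambda_2)=(\alpha(u)\mp\gamma,\ \alpha(1-u)\pm\gamma)$.

Suppose that two of the $\lambda_i$ are nonzero. Given $T>0$, choose a point of the cone with $\sum\lambda_it_i=T$, and vary the two corresponding coordinates separately and together. This gives
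$$G(T+h+h')-G(T+h)-G(T+h')+G(T)=0$$
for all small $h,h'$. Thus $h\mapsto G(T+h)-G(T)$ is monotone and additive near zero, hence linear there. Then $G$ is locally affine, and so affine, contrary to (i).

Only one coefficient is therefore nonzero on each side. Since $\alpha>0$, it follows that $\beta(u,1-u)=0$ and $\alpha(u)=\alpha(1-u)=|\gamma|$. Hence $F$ is $\kappa\min(x,y)$ or $\kappa\max(x,y)$, where $\kappa^r=2|\gamma|$. Equation (6) now gives $g(\kappa t)=\kappa g(t)$ for all $t$. Applying (ii) to $\kappa$ or $1/\kappa$ yields $\kappa=1$. This completes the induction, and the sign of $\gamma$ makes the same choice for all sizes. □

For example, any one of $t^2$, $\sqrt t$ and $t/(1+t)$ suffices for every $r$.

When $m\ge2$ and the algorithm is not a linkage algorithm, Theorem 10 gives no list. The last result shows that such an algorithm still cannot avoid behaving almost like nearest or farthest neighbor on some data.

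**Theorem 14.** For every $m$ and $\delta\in(0,1)$ there is an integer $a_0$ with the following property. Let a recursive algorithm with $m$ registers be $g$-admissible on Euclidean data for $t+1$ and $\sqrt t$, and let $a\ge a_0$ and $b\ge1$. Then some run on a Euclidean data set ends by merging clusters of sizes $a$ and $b$ at a height which is either smaller than at least $(1-\delta)ab$ of their cross distances, or larger than at least $(1-\delta)ab$ of them.

*Proof.* By Lemma 3, Lemma 8 applies, with $n=a+b$. Fix a way of building a block $B$ of size $b$, and use only plans for pairs $(P,B)$ which begin with it. For such a plan and a matrix with distinct entries in $I$, a *gap* is a nonempty open subinterval of $I$ containing no live number.

Call $\varphi\in[0,1)$ *attainable* if there is $s_*$, depending only on $m$ and $\varphi$, such that for every $s$ with $s_*\le s\le a$, some plan and matrix with $|P|=s$ have a gap containing at least $\varphi sb$ entries. Clearly 0 is attainable. It will be shown that
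$$\text{if }\varphi\text{ is attainable, so is }\varphi+\tfrac12\theta^{m+1},\quad\text{where }\theta=(1-\varphi)/8.\tag{7}$$

Put $\lambda_j=\theta^j/(1+\theta+\dots+\theta^m)$ for $0\le j\le m$. Then
$$\lambda_j\ge\theta^m/2,\qquad\sum_{i>j}\lambda_i\le2\theta\lambda_j.$$
Divide $P$ into groups $P_0,\dots,P_m$ of sizes $s_j$, with $|s_j-\lambda_js|\le1$. For large $s$, each pair $(P_j,B)$ has a plan $\sigma_j$, a matrix $X_j$, and a gap $J_j$ containing at least $\varphi s_jb$ entries.

Put $J_{-1}=I$. For $j=0,\dots,m$ in turn, apply to $X_j$ and $J_j$ an increasing bijection of $I$ onto $J_{j-1}$, keeping all entries distinct. By Lemma 8(ii), the image of the gap is still a gap. Thus it may be assumed that $J_j$ and all entries of $X_j$ lie in $J_{j-1}$.

Let $\sigma$ build $B$, then build each $P_j$ according to $\sigma_j$, and then unite the groups. Let $X$ be the combined matrix. Since $\sigma$ extends each $\sigma_i$, an entry of $X_i$ which is live for $(\sigma,X)$ is live for $(\sigma_i,X_i)$.

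By Lemma 8(i), some $X_j$ has no entry live for $(\sigma,X)$. The live entries from earlier groups lie outside $J_{j-1}$, and all entries from later groups lie in $J_j$. Choose a nonempty closed subinterval of $J_j$ containing all numbers in $J_j$ that are live for $(\sigma,X)$. Removing it from $J_{j-1}$ leaves two gaps for $(\sigma,X)$, both meeting $J_j$. One of them, say $J$, contains at least half of those entries of $X_j$ which lie outside $J_j$.

For each $i\le j$, move the entries of $X_i$ lying in $J_i$ into $J\cap J_j$, preserving their order and keeping all entries distinct. Since $J\cap J_j\subseteq J_i$, this changes neither the ordering of $X_i$ nor its live entries. Apply Lemma 8(iii) to one group at a time. It shows that $L_\tau(X,Y)$ is unchanged for every extension $\tau$ of $\sigma$ and every $Y$. The live numbers for $(\sigma,X)$ are defined by these values, so $J$ remains a gap.

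The number of entries now in $J$, divided by $b$, is at least
$$\varphi\sum_{i<j}s_i+\frac{1+\varphi}{2}s_j\ \ge\ \varphi s+4\theta s_j-\sum_{i>j}s_i\ \ge\ (\varphi+\theta^{m+1})s-(m+1).$$
This proves statement (7). Iterating it from 0 gives attainable numbers increasing to 1.

Take an attainable $\varphi\ge1-\delta$, let $a_0$ be the corresponding $s_*$, and put $s=a$. The last height $L_\sigma(X)$ is live, so it lies outside a gap containing at least $(1-\delta)ab$ cross distances. □

## 4. CONCLUSIONS

The scarcity of monotone admissible algorithms found in reference [3] persists for nonlinear formulas and under much weaker invariance requirements. For a recursive algorithm in the sense of Definition 1, insensitivity to adding 1 and to taking square roots already forces monotone admissibility, even when only Euclidean data are considered. With one register and continuous dependence on the relative sizes, only nearest neighbor and farthest neighbor remain.

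Additional memory enlarges the choice only a little. For large clusters, an admissible linkage algorithm with $m$ registers is confined to the $m$ nearest or $m$ farthest pairs. No admissible recursive algorithm can guarantee a distance lying between two fixed interior quantiles of the cross distances. A user who wants both monotone admissibility and such a guarantee must give up continuous recursions with bounded memory.

Two questions are not settled here. One is to list the admissible algorithms with several registers which are not linkage algorithms. The other is what happens for Euclidean data of a fixed dimension.
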